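# When Markov noise creates artificial limits of nonsmooth stochastic gradient recursions: exact criteria for finite chains in one and two timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient recursions for finitely many locally Lipschitz losses, definable in an o-minimal structure and sampled by an irreducible Markov chain. The theory of stochastic recursive inclusions describes them through the average of the subdifferentials of the losses. This set can be larger than the Clarke subdifferential of the average loss, and its additional zeros are called artificial critical points. We determine for which chains such points can be limits, for polynomially decreasing step sizes and iterates that miss the null set of nonsmooth points. With one timescale, they are excluded for all losses if and only if every transition has positive probability. Bounded iterates then track the Clarke subgradient flow, and this tracking result allows iterate-dependent transition probabilities. With two timescales of different polynomial orders, they are excluded for all losses if and only if the samples are independent. In both cases failure occurs with a strongly convex average loss. As an application, we give losses on $\mathbb R^3$ for which sampling without replacement, in any order and with small enough polynomial step sizes, converges to a non-critical point from almost every point of an open set.

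## 1 Introduction

Let $\mathcal S$ be a finite set, let $f_s:\mathbb R^d\to\mathbb R$ be a loss for each $s\in\mathcal S$, and consider the recursion
$$Z_{n+1}=Z_n-a(n)\nabla f_{S_{n+1}}(Z_n).\tag{1}$$
Its purpose is to minimize $F:=\sum_s\pi(s)f_s$, where $\pi$ is the long run distribution of the samples $S_n$. For smooth losses the iterates track the gradient flow of $F$, whether the samples are independent or form an irreducible Markov chain.

Many losses in use, such as those of ReLU networks, are only locally Lipschitz. Then (1) is a stochastic recursive inclusion. For Markov samples, the theory of Yaji and Bhatnagar [2] shows that stable iterates track the differential inclusion (DI)
$$\dot z\in-\sum_s\pi(s)\,\partial f_s(z),\tag{2}$$
where $\partial$ is the Clarke subdifferential. In [1] they extended the theory to two timescales. For gradient drifts and $Z_n=(X_n,Y_n)$, that recursion reads
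$$X_{n+1}=X_n-a(n)\nabla_xf_{S_{n+1}}(Z_n),\qquad Y_{n+1}=Y_n-b(n)\nabla_yf_{S_{n+1}}(Z_n),\tag{3}$$
with $b(n)/a(n)\to0$. Its mean fields are again averages of set-valued drifts.

The application in [1] has convex losses. There the sum rule identifies (2) with the DI of interest,
$$\dot z\in-\partial F(z).\tag{4}$$
Without convexity the sum rule is only an inclusion. The losses $z+|z|$ and $z-|z|$ have average $F(z)=z$, yet the origin is an equilibrium of (2). An equilibrium of (2) with $0\notin\partial F(z)$ is called an *artificial critical point*. The results of [1, 2] do not say whether the recursion can converge to one.

For independent samples and a random initial point it does not [6, 7, 8]. The iterates miss the nonsmooth points, so the conditional mean of the sampled gradient is exactly $\nabla F(Z_n)$. Markov noise destroys this identity. The usual substitute, the Poisson equation, needs the gradients to change little over a few steps. That fails for an iterate that keeps crossing a kink.

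### 1.1 Contributions of this paper and comparisons with the state of the art

We answer the question for finite irreducible chains. The losses are locally Lipschitz and definable, which includes the semialgebraic case. The iterates are assumed to miss the nonsmooth points, as they do for a random initial point and all but countably many scalings of the step sizes.

1. If every loss can be drawn at every step, bounded iterates of (1) track the Clarke flow (Theorem 3.2). The step sizes are nonincreasing and satisfy the Robbins–Monro conditions. The transition probabilities may depend continuously on the iterate.
2. If one transition has probability zero, (1) can converge almost surely to a non-critical point of a quadratic $F$, from almost every point of a half-line (Theorem 3.3).
3. For (3), positive transition probabilities are not enough. Any dependence between successive samples allows convergence to a non-critical point of a strongly convex $F$, with probability close to one (Theorem 3.4). A small random perturbation of the evaluation point excludes such limits (Proposition 5.3).
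4. Sampling without replacement can converge to a non-critical point for every choice of the orderings (Theorem 6.1).

The counterexamples in 2–4 use polynomial step sizes that are small from the start. Items 1–3 yield the two exact criteria of Corollary 3.5.

Davis et al. [4] prove convergence to Clarke critical points when unbiased subgradients of $F$ are available. Bolte and Pauwels [5] treat sampled losses and obtain convergence to zeros of a conservative field, such as the one in (2). The avoidance theorems [6, 7, 8] use independent samples, and the Filippov limits of Borkar and Shah [10] concern martingale noise. For dependent samples, the results we know stop at the larger field. This is so for sampling without replacement [9] and for the recent analysis of mirror descent with iterate-dependent Markov noise [11]. Borkar's refinement [12] of the two timescale limit assumes Lipschitz drifts. Theorem 3.2 extends avoidance to Markov samples. The other theorems show that the additional equilibria allowed by [1, 2, 9] can really be limits.

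### 1.2 Overview of the analysis and organization of the paper

We magnify the losses to the scale of one step. The recursion becomes a random walk in a limiting field of gradients. Along directions in which this field is translation invariant, the velocity of the walk does not depend on its position, so Markov averaging is exact. Far away in the remaining directions, the field acquires a further invariant direction. This allows an induction on the number of invariant directions. Positivity of the transitions is used once, to let the walk leave a bounded region.

The induction is modelled on the analysis of random walks in orthants face by face [17]. Lemma 4.2 is related to Schechtman's results on limits of definable gradients [19], and Lemma 4.3 is in the spirit of Peterzil and Steinhorn [18]. We prove both directly. In the counterexamples the sign of one coordinate records the last sample. The resulting bias resembles that of history-dependent Parrondo games [20].

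Section 2 collects background and Section 3 states the results. Section 4 studies the magnified fields, and Section 5 analyzes the recursions. Section 6 treats sampling without replacement, and Section 7 lists open problems.

## 2 Background

### 2.1 Definable sets and functions

*Definable* means definable in one fixed o-minimal expansion of the real field. The reader may read "semialgebraic" throughout. We use the following facts. See [13] for the first two.

- **(D1)** A definable set has finitely many connected components. A definable function on $\mathbb R^d$ is $C^2$ on an open definable set with Lebesgue null complement.
- **(D2)** A definable family of nonempty sets has a definable selection. For a definable family of maps $[0,1]\to\mathbb R^d$ there is $N$ with the following property. Each map is $C^1$, with monotone coordinates, on each of at most $N$ open intervals whose closures cover $[0,1]$.
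- **(D3)** A Hausdorff limit of members of a definable family of compact sets is definable [14].

### 2.2 Convergence of closed sets

Closed sets $\Gamma_j\subseteq\mathbb R^k$ *converge* to $\Gamma$ if every point of $\Gamma$ is a limit of points of $\Gamma_j$, and every cluster point of a sequence of points of $\Gamma_j$ lies in $\Gamma$. This makes the closed subsets of $\mathbb R^k$ a compact metrizable space, on which translation is jointly continuous. Convergence is equivalent to the following: for every $R$ and $\epsilon>0$, eventually the points of norm at most $R$ in either of $\Gamma_j,\Gamma$ lie within $\epsilon$ of the other set [16, Ch. 4].

### 2.3 Differential inclusions and their limit sets

The Clarke subdifferential of a locally Lipschitz function is compact and convex, has closed graph, and contains the gradient wherever that exists. A point $z$ is *critical* for $F$ if $0\in\partial F(z)$.

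**Lemma 2.1** [limit sets]. *Let $F$ be locally Lipschitz and definable, and let $\bar z:[0,\infty)\to\mathbb R^d$ be bounded and Lipschitz. Suppose that every locally uniform limit of $\bar z(t+\cdot)$, as $t\to\infty$, solves (4). Then the limit points of $\bar z$ are critical, and $F$ is constant on them.*

This is standard. The limit set is internally chain transitive [3, Thms. 4.1, 4.3]. The function $F$ is a Lyapunov function for its critical set [4] and has finitely many critical values [15]. Hence [3, Prop. 3.27] applies.

## 3 Recursion and assumptions

Let $\mathcal F_n:=\sigma(Z_0,S_0,\dots,S_n)$. We use the following assumptions.

- **(A1)** Each $f_s$ is locally Lipschitz and definable. We fix an open definable set $\mathcal D$, with null complement, on which all $f_s$ are $C^2$.
- **(A2)** $\mathbb P(S_{n+1}=s\mid\mathcal F_n)=\Pi_{Z_n}(S_n,s)$, where $z\mapsto\Pi_z$ is continuous and each $\Pi_z$ is an irreducible stochastic matrix, with stationary distribution $\pi_z$.
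- **(A3)** The step sizes $a(n)>0$ are nonincreasing, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
- **(A4)** Almost surely, $Z_n\in\mathcal D$ for all $n$.
- **(A5)** For all $z$ and all $q,s\in\mathcal S$, there is $s'$ with $f_{s'}=f_s$ and $\Pi_z(q,s')>0$.

Assumption (A5) holds if all transition probabilities are positive. Since several states may carry the same loss, it also covers chains of higher order with positive transition probabilities.

Under (A4) it does not matter what an implementation returns at nonsmooth points. The next lemma, whose argument is that of [6, 7], shows that (A4) is mild for both (1) and (3).

**Lemma 3.1** [null sets]. *Let $A(n)$ be positive diagonal matrices. For all $c>0$ outside a countable set, and almost every $z_0$, the points $z_{n+1}=z_n-cA(n)\nabla f_{s_{n+1}}(z_n)$ lie in $\mathcal D$ for every $n$ and every sequence $(s_n)$.*

*Proof.* The Jacobian $I-cA(n)\nabla^2f_s$ is singular exactly where $1/c$ is an eigenvalue of $A(n)^{1/2}\nabla^2f_s\,A(n)^{1/2}$. Each ordered eigenvalue has only countably many level sets of positive measure. Exclude the corresponding $c$, for all $n$ and $s$. Each update map is then a local diffeomorphism outside a null set, so its preimages of null sets are null. Finally, there are countably many finite words over $\mathcal S$. ∎

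Put $F_z:=\sum_s\pi_z(s)f_s$. We write $\partial F_z(z)$ for the subdifferential at $z$ of this function, with the weights frozen. Let $t(n):=\sum_{k<n}a(k)$, and let $\bar Z$ be the piecewise linear path with $\bar Z(t(n))=Z_n$.

**Theorem 3.2** [Clarke flow]. *Consider (1) under (A1)–(A5). Almost surely on the event $\{\sup_n\|Z_n\|<\infty\}$:*

*(i) every locally uniform limit of $\bar Z(t+\cdot)$, as $t\to\infty$, solves $\dot z\in-\partial F_z(z)$;*

*(ii) if $\pi_z=\pi$ for all $z$, then every limit point of $(Z_n)$ is critical for $F$, and $F(Z_n)$ converges.*

In the remaining results of this section, $\Pi_z=P$ is a fixed irreducible matrix with stationary distribution $\pi$. The step sizes are
$$a(n)=a_0(n+n_0)^{-\alpha},\qquad b(n)=b_0(n+n_0)^{-\beta},\qquad \tfrac12<\alpha<\beta\le1,\tag{5}$$
with arbitrary $a_0,b_0>0$ and an integer $n_0\geq 2$.

**Theorem 3.3** [forbidden transition]. *Suppose $P(i,j)=0$. There are piecewise quadratic losses on $\mathbb R$, with $F(z)=\frac12z^2-\pi(i)z$, having the following property. For all large $n_0$ and almost every $Z_0<0$, the iterates of (1) converge almost surely to the non-critical point $0$.*

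**Theorem 3.4** [two timescales]. *Suppose that some row of $P$ differs from $\pi$. There are piecewise quadratic losses on $\mathbb R^2$, with $F$ strongly convex and minimized at $(0,-1)$, having the following property. For almost every $(X_0,Y_0)$ with $Y_0>0$, the probability that the iterates of (3) converge to $(0,0)$ tends to one as $n_0\to\infty$.*

Say that a recursion *has only critical limits* for $P$ if, almost surely, its limit is critical for $F$ whenever it exists. This is required for all dimensions, all losses satisfying (A1), all step sizes (5), and all initial laws for which (A4) holds.

**Corollary 3.5** [exact criteria]. *Recursion (1) has only critical limits if and only if all entries of $P$ are positive. Recursion (3) has only critical limits if and only if all rows of $P$ equal $\pi$.*

This follows from the three theorems and Proposition 5.3(a).

## 4 Mean fields and their properties

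Throughout this section we assume (A1), (A2) and (A5). We fix $z^*\in\mathbb R^d$ and write $P=\Pi_{z^*}$ and $\pi=\pi_{z^*}$.

### 4.1 Local fields

Let $B$ be the open unit ball about $z^*$, and let $M$ be a Lipschitz constant for all $f_s$ on $B$. For $v=(v_s)_{s\in\mathcal S}$ with $v_s\in\mathbb R^d$, put $\bar v:=\sum_s\pi(s)v_s$. For $z\in B$ and $a>0$, define
$$\Gamma_{z,a}:=\mathrm{cl}\,\{(u,v):\ z+au\in B\cap\mathcal D,\ \ v_s=-\nabla f_s(z+au)\text{ for all }s\}.$$
A *local field* is a limit of sets $\Gamma_{z_j,a_j}$ with $z_j\to z^*$ and $a_j\to0$. Let $\mathcal X$ be the set of local fields. Translations act on the first variable only: $\Gamma-u_0:=\{(u-u_0,v):(u,v)\in\Gamma\}$. Let $L(\Gamma)$ be the largest linear subspace whose translations leave $\Gamma$ unchanged.

**Lemma 4.1** [local fields]. *The set $\mathcal X$ is compact and translation invariant. Every $\Gamma\in\mathcal X$ is definable and contains a point $(u,v)$ for each $u\in\mathbb R^d$. Every $(u,v)\in\Gamma$ satisfies $\|v_s\|\le M$ and $\bar v\in-\partial F_{z^*}(z^*)$, and $v_s=v_{s'}$ whenever $f_s=f_{s'}$.*

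*Proof.* The set $\mathcal X$ is a set of cluster points in a compact metrizable space, so it is compact. It is invariant because $\Gamma_{z,a}-u=\Gamma_{z+au,a}$.

For definability, map the sets $\Gamma_{z_j,a_j}$ by $(u,v)\mapsto(u/(1+\|u\|),v)$ and take closures. Along a subsequence these compact sets have a Hausdorff limit, which is definable by (D3). The set $\Gamma$ is its preimage.

Points exist over every $u$ because $\mathcal D$ is dense and the gradients are bounded. Finally, each $(u,v)\in\Gamma$ has $v_s=-\lim\nabla f_s(z_j')$ for one sequence $z_j'\to z^*$ in $\mathcal D$, common to all $s$. This gives the remaining claims. ∎

The next lemma is where we use that each drift is a gradient.

**Lemma 4.2** [tangential velocity]. *Let $\Gamma\in\mathcal X$, $\ell\in L(\Gamma)$ and $s\in\mathcal S$. Then $\langle v_s,\ell\rangle$ takes the same value at all $(u,v)\in\Gamma$.*

*Proof.* Let $\Gamma=\lim\Gamma_{z_j,a_j}$ and $\phi_j(u):=-f_s(z_j+a_ju)/a_j$. On any bounded set, $\phi_j$ is $M$-Lipschitz for large $j$. Fix $(u,v)\in\Gamma$. We first show that
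$$\phi_j(u+\ell)-\phi_j(u)\to\langle v_s,\ell\rangle.\tag{6}$$

The segment $\{(u+t\ell,v):t\in[0,1]\}$ lies in $\Gamma$. Hence there are $\delta_j\to0$ and points $\chi_j(t)$, with $z_j+a_j\chi_j(t)\in B\cap\mathcal D$, such that
$$\|\chi_j(t)-u-t\ell\|<\delta_j,\qquad\|\nabla\phi_j(\chi_j(t))-v_s\|<\delta_j.$$
By (D2) we may choose $\chi_j(t)$ definably in $(z_j,a_j,\delta_j,t)$. Then $\chi_j$ is $C^1$ with monotone coordinates on each of at most $N$ intervals, with $N$ independent of $j$. On each interval its length is at most $d(\|\ell\|+2\delta_j)$.

The function $\psi_j:=\phi_j-\langle v_s,\cdot\rangle$ is $2M$-Lipschitz, and its gradient along $\chi_j$ has norm less than $\delta_j$. For $t,t'$ in the closure of one interval, it follows that
$$|\psi_j(u+t\ell)-\psi_j(u+t'\ell)|\le4M\delta_j+\delta_jd(\|\ell\|+2\delta_j).$$
Summing over the intervals proves (6).

Apply (6) also to a second point $(u',v')\in\Gamma$. The Lipschitz bound gives $|\langle v_s-v_s',\ell\rangle|\le2M\|u-u'\|$. This remains true for every multiple of $\ell$, so the left side is zero. ∎

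For $\Gamma\in\mathcal X$, define its set of *fields at infinity* by
$$\mathcal X_\infty(\Gamma):=\bigcap_{R>0}\mathrm{cl}\,\{\Gamma-u:\ \mathrm{dist}(u,L(\Gamma))\ge R\}.$$
This is a compact, translation invariant subset of $\mathcal X$.

**Lemma 4.3** [symmetry at infinity]. *If $\Gamma'\in\mathcal X_\infty(\Gamma)$, then $L(\Gamma')$ strictly contains $L(\Gamma)$.*

*Proof.* Write $L=L(\Gamma)$ and $\Gamma'=\lim(\Gamma-u_j)$, with $u_j\in L^\perp$ and $\|u_j\|\to\infty$. Invariance under $L$ passes to the limit.

For $k\ge1$, let $T_k$ be the set of $u\in L^\perp$ such that the points of norm at most $k$ in either of $\Gamma-u$ and $\Gamma'$ lie within $1/k$ of the other set. By Lemma 4.1, $T_k$ is definable. It contains $u_j$ for all large $j$, so by (D1) it has an unbounded connected component.

Fix $t>0$. That component contains points $p_k,p_k'$ with $\|p_k'-p_k\|=t$. Both $\Gamma-p_k$ and $\Gamma-p_k'$ converge to $\Gamma'$. Hence $\Gamma'$ is invariant under any cluster point $\ell_t$ of $p_k'-p_k$. We have $\ell_t\in L^\perp$ and $\|\ell_t\|=t$.

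Let $\ell$ be a cluster point of $\ell_t/t$ as $t\to0$. For each real $r$, the vectors $\lfloor r/t\rfloor\ell_t$ leave $\Gamma'$ invariant and cluster at $r\ell$. So the unit vector $\ell\in L^\perp$ belongs to $L(\Gamma')$. ∎

### 4.2 Walks in a local field

A *walk* in $\Gamma$ is a family of points $(u^w,v^w)\in\Gamma$, indexed by the finite words $w$ over $\mathcal S$, such that $u^{ws}=u^w+v^w_s$. Given a chain $(S_k)$ with transition matrix $P$, its position at time $k$ is $U_k:=u^{S_1\cdots S_k}$. By Lemma 4.1, finitely many levels of a walk can always be extended to a walk. Conditionally on the past, the continuation of a walk is again a walk.

For $e\in\mathbb R^d$, let
$$V_K(\Gamma,e):=\inf\mathbb E\langle U_K,e\rangle,$$
where the infimum is over the initial state $S_0$ and all walks in $\Gamma$ with $U_0=0$. If $\Gamma_j\to\Gamma$, walks in $\Gamma_j$ starting at the origin have a subsequence converging, word by word, to a walk in $\Gamma$. Therefore $V_K(\cdot,e)$ is lower semicontinuous on $\mathcal X$.

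**Proposition 4.4** [mean velocity]. *Let $\mathcal Y\subseteq\mathcal X$ be compact and translation invariant. Suppose that $\langle\bar v,e\rangle\ge c$ whenever $(u,v)\in\Gamma\in\mathcal Y$. Then*
$$\liminf_{K\to\infty}\ \frac1K\inf_{\Gamma\in\mathcal Y}V_K(\Gamma,e)\ge c.$$

*Proof.* We prove the statement for all $(\mathcal Y,e,c)$ with $\dim L(\Gamma)\ge k$ on $\mathcal Y$, by downward induction on $k$. For $k=d+1$ the family is empty. Assume the statement for $k+1$, and fix $\epsilon>0$.

*Step 1: reduction to one field.* It suffices to find, for each $\Gamma\in\mathcal Y$, an integer $K(\Gamma)$ with
$$V_{K(\Gamma)}(\Gamma,e)>(c-2\epsilon)K(\Gamma).\tag{7}$$
Indeed, by lower semicontinuity and compactness we can then take $K(\Gamma)$ bounded on $\mathcal Y$. For a walk in $\Gamma$, set $\tau_0=0$ and $\tau_{j+1}=\tau_j+K(\Gamma-U_{\tau_j})$. The sequence $\langle U_{\tau_j},e\rangle-(c-2\epsilon)\tau_j$ is a submartingale. Stopping at the first $\tau_j\ge K$ gives $V_K(\Gamma,e)\ge(c-2\epsilon)K-O(1)$, uniformly on $\mathcal Y$.

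*Step 2: the tangential part.* Fix $\Gamma\in\mathcal Y$ and put $L=L(\Gamma)$. Write $e=e'+e''$ with $e'\in L$ and $e''\in L^\perp$. By Lemma 4.2, $\lambda_s:=\langle v_s,e'\rangle$ is constant on $\Gamma$. Let $\bar\lambda:=\sum_s\pi(s)\lambda_s$. The Poisson equation for the finite irreducible chain gives, for every walk from the origin,
$$\mathbb E\langle U_K,e'\rangle=\sum_{j=1}^K\mathbb E\lambda_{S_j}=K\bar\lambda+O(1).\tag{8}$$
Moreover $\langle\bar v,e''\rangle\ge c'':=c-\bar\lambda$ on $\Gamma$. If $e''=0$, then $c''\le0$ and (7) follows. Assume from now on that $e''\ne0$.

*Step 3: drift far from $L$.* The inequality $\langle\bar v,e''\rangle\ge c''$ passes to all fields in $\mathcal X_\infty(\Gamma)$. By Lemma 4.3, the induction hypothesis applies to this family. Put $\theta:=c''-\epsilon$. There is then $K_0$ with $V_{K_0}(\cdot,e'')>\theta K_0$ on $\mathcal X_\infty(\Gamma)$. By lower semicontinuity and compactness, there is $R>0$ such that the same inequality holds at $\Gamma-u$ whenever $\mathrm{dist}(u,L)>R$.

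Take any walk in $\Gamma$ from the origin, and put $H_i:=\langle U_{iK_0},e''\rangle$. Call $i$ a *visit* if $\mathrm{dist}(U_{iK_0},L)\le R$. We have three facts:

- the increments of $H$ are bounded by $C:=MK_0\|e''\|$;
- at a visit, $|H_i|\le R':=R\|e''\|$;
- if $i$ is not a visit, the conditional mean of $H_{i+1}-H_i$ is at least $\theta K_0$.

We claim that, uniformly over such walks,
$$\mathbb EH_n\ge\theta K_0n-O(\sqrt n).\tag{9}$$
Adding (8) to (9) gives (7) with $K(\Gamma)=nK_0$ for large $n$. It remains to prove (9).

*Step 4: the case $\theta\le0$.* Let $(N_i)$ be the martingale part of $(H_i)$. Index $0$ is a visit. Decomposing at the last visit up to time $n$, and using $\theta\le0$, we get
$$H_n\ge-R'-C+\theta K_0n-2\max_{i\le n}|N_i|.$$
Doob's inequality gives (9).

*Step 5: the case $\theta>0$.* We show that the expected number of visits is bounded. While $H_i>R'$ there is no visit, so for a small fixed $t>0$ the process $e^{-tH_i}$ is a supermartingale there. Choose $R''$ with $e^{-tR''}\le\frac12$. From height at least $R'+R''$, the process $H$ stays above $R'$ forever with probability at least $\frac12$.

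At every point of $\Gamma$, some $s$ has $\langle v_s,e''\rangle\ge c''>0$, because the $\pi$-average does. By (A5) and Lemma 4.1, a state with this same velocity is drawn next with probability at least $p$, the smallest positive entry of $P$. Choose $J$ with $JK_0c''\ge2R'+R''$. After a visit $i$, we then have $H_{i+J}\ge R'+R''$ with conditional probability at least $p^{JK_0}$.

So, with conditional probability at least $p^{JK_0}/2$, a visit $i$ is followed by no visit at or after $i+J$. On any path at most $J$ visits have this property. The expected number of visits is therefore at most $2Jp^{-JK_0}$. Summing the conditional means of the increments gives $\mathbb EH_n\ge\theta K_0n-O(1)$. ∎

## 5 Recursion analysis

### 5.1 One timescale: tracking the Clarke flow

Assume (A1)–(A5). Put $c(z,e):=\min\{\langle g,e\rangle:g\in-\partial F_z(z)\}$.

**Lemma 5.1** [block estimate]. *Let $c<c(z^*,e)$. There are $K$ and $\delta>0$ such that, whenever $a(n)<\delta$ and $a(n+K)\ge(1-\delta)a(n)$,*
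$$\mathbb E\big[\langle Z_{n+K}-Z_n,e\rangle\mid\mathcal F_n\big]\ge c\,\big(t(n+K)-t(n)\big)\quad\text{a.s. on }\{\|Z_n-z^*\|<\delta\}.$$

*Proof.* Use the notation of Section 4. By Lemma 4.1 and Proposition 4.4 with $\mathcal Y=\mathcal X$, there is $K$ such that $V_K(\cdot,e)>cK$ on $\mathcal X$.

For $z\in B$, choose a cluster point $v(z)$ of $(-\nabla f_s(z'))_s$ as $z'\to z$ in $\mathcal D$. On $\mathcal D$ this is the vector of negative gradients. Given $n$, $Z_n=z$ and $S_n=q$, define
$$z^\emptyset=z,\qquad z^{ws}=z^w+a(n+|w|)\,v_s(z^w).$$
By (A4), $Z_{n+k}=z^{S_{n+1}\cdots S_{n+k}}$ almost surely. So the conditional expectation is a finite sum over words of length $K$, with weights given by products of entries of the matrices $\Pi_{z^w}$.

Suppose the claim fails for a sequence $\delta_j\to0$, at data $(n_j,z_j,q_j)$. Pass to a subsequence along which $q_j$ is constant and $\Gamma_{z_j,a(n_j)}\to\Gamma\in\mathcal X$. For $|w|\le K$, the points
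$$\big((z^w-z_j)/a(n_j),\ v(z^w)\big)\in\Gamma_{z_j,a(n_j)}$$
are bounded. Since $a(n_j+k)/a(n_j)\to1$ for $k\le K$, a further subsequence of them converges to the first levels of a walk in $\Gamma$. By (A2), the weights converge to those of the chain with matrix $\Pi_{z^*}$. Dividing the failed inequality by $a(n_j)$ gives $V_K(\Gamma,e)\le cK$, a contradiction. ∎

*Proof of Theorem 3.2.* Fix $z^*,e,c$ as in Lemma 5.1, with its $K$ and $\delta$. Let $O$ be the open ball of radius $\delta$ about $z^*$. Divide the indices into blocks $[jK,(j+1)K)$, and put
$$\Delta_j:=\langle Z_{(j+1)K}-Z_{jK},e\rangle\,1\{Z_{jK}\in O\}.$$
For large $j$ we have $\Delta_j=O(a(jK))$. By (A3), the series of the terms $\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_{jK}]$ therefore converges almost surely.

A block with $a((j+1)K)<(1-\delta)a(jK)$ has duration at most $K\delta^{-1}\big(a(jK)-a((j+1)K)\big)$. These durations are summable. Lemma 5.1 applies to all other late blocks. Hence, almost surely, there are $\epsilon_n\to0$ such that
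$$\langle Z_{n'}-Z_n,e\rangle\ge c\,\big(t(n')-t(n)\big)-\epsilon_n\qquad\text{whenever }Z_n,\dots,Z_{n'}\in O.\tag{10}$$

For each rational $e$ and $c$, cover $\{z:c(z,e)>c\}$ by countably many such balls. Almost surely (10) holds for all of them.

Fix a bounded sample path with this property. Then $\bar Z$ is Lipschitz. Let $z(\cdot)$ be a limit of its shifts, and let $t$ be a point of differentiability of $z(\cdot)$. If $e,c$ are rational and $c<c(z(t),e)$, then $z(\cdot)$ stays in a compact subset of one of the corresponding balls on some interval $[t,t+h]$. By (10), $\langle\dot z(t),e\rangle\ge c$. Since $-\partial F_{z(t)}(z(t))$ is compact and convex, it contains $\dot z(t)$. This proves (i), and (ii) follows from Lemma 2.1. ∎

### 5.2 One timescale: a forbidden transition

From now on the step sizes are those in (5), and $n_0$ is large. The symbol $o(1)$ denotes a quantity that tends to zero as $n_0\to\infty$, uniformly in $n$. We write $x^\pm=\max(\pm x,0)$.

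All recursions in the counterexamples are piecewise affine with invertible linear parts. As in Lemma 3.1, for almost every initial point they never meet the boundaries of their pieces, whatever the samples. We consider only such initial points, so (A4) holds.

Fix $\gamma\in(0,\alpha)$ and put $l_n:=\lceil(n+n_0)^\gamma\rceil$. We call $[n,n+l_n)$ a *window*. On a window the step sizes are constant up to a factor $1+o(1)$, and $l_na(n)=o(1)$. Since $\alpha<1$,
$$\hat a(n):=1-(1-a(n))\frac{a(n-1)}{a(n)}=a(n)(1+o(1)).$$

For a fixed state $i$, let $\rho_s(x):=x^+-1\{s=i\}\,x$. Gradient descent on $\frac12x^2+\rho_s(x)$ is the recursion
$$X_{n+1}=(1-a(n))X_n-a(n)\big(1\{X_n>0\}-\iota_{n+1}\big),\tag{11}$$
with $\iota_n=1\{S_n=i\}$. After an initial phase, the sign of $X_n$ records $\iota_n$ exactly.

**Lemma 5.2** [memory]. *Let $\iota_n\in\{0,1\}$ be arbitrary, and let $X_n\ne0$ satisfy (11). Let $\nu$ be the first $n\ge1$ with $(1-a(n-1))|X_{n-1}|<a(n-1)$.*

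*(i) For $n<\nu$, $X_n$ has the sign of $X_0$. Also $\nu<\infty$, and $t(\nu)=O(\log n_0)$ for fixed $X_0$.*

*(ii) For $n\ge\nu$, $X_n=a(n-1)(\iota_n-\xi_n)$ with $\xi_n\in(0,1)$. In particular $|X_n|<a(n-1)$, and $X_n>0$ if and only if $\iota_n=1$.*

*(iii) If the fraction of ones of $\iota$ in every window is at most $\varrho$, then $\xi_n\le\varrho+e^{-(t(n)-t(\nu))/2}+o(1)$ for $n\ge\nu$.*

*Proof.* (i) If $(1-a(n))|X_n|\ge a(n)$, the next step keeps the sign and $|X_{n+1}|\le(1-a(n))|X_n|$. So $a(n)\le e^{-t(n)}|X_0|$ for all $n\le\nu-2$. This inequality fails for large $n$. For fixed $X_0$ and large $n_0$ it fails at $n=n_0$, and then $t(\nu)\le\log^+(|X_0|/a(n_0))+2a(0)$.

(ii) By the definition of $\nu$, the number $X_\nu-a(\nu-1)\iota_\nu$ lies in $(-a(\nu-1),0)$. This is the claim at $n=\nu$. If the claim holds at $n$, substitute $1\{X_n>0\}=\iota_n$ into (11). This gives the claim at $n+1$, with
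$$\xi_{n+1}=(1-\hat a(n))\xi_n+\hat a(n)\iota_n.$$

(iii) Iterating, $\xi_n=\xi_\nu\prod_{k=\nu}^{n-1}(1-\hat a(k))+\sum_{k=\nu}^{n-1}\omega_k\iota_k$, where $\omega_k=\hat a(k)\prod_{k<l<n}(1-\hat a(l))$. The first term is at most $e^{-(t(n)-t(\nu))/2}$. The weights $\omega_k$ sum to at most one and are constant on each window up to a factor $1+o(1)$. Split $[\nu,n)$ into consecutive windows. The last, incomplete one has weight $o(1)$, and the bound follows. ∎

*Proof of Theorem 3.3.* Take
$$f_s(z):=\tfrac12z^2+\rho_s(z)-\frac{1\{s=j\}}{\pi(j)}\,z^+.$$
The average is $F(z)=\frac12z^2-\pi(i)z$. Let $X_n$ solve (11) with $X_0=Z_0<0$. By Lemma 5.2, $X_n>0$ only when $S_n=i$, and then $S_{n+1}\ne j$. So the last term of the loss never contributes to a gradient along this path. Hence $Z_n=X_n\to0$, while $F'(0)=-\pi(i)\ne0$. ∎

**Remark.** For $j\ne i$, each of these losses is a multiple of one ReLU plus weight decay. Replacing $P(q,s)$ by $(1-\epsilon)P(q,s)+\epsilon\pi(s)$ leaves $F$ unchanged. By Theorem 3.2, this restores convergence to the minimizer for every $\epsilon\in(0,1]$.

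### 5.3 Two timescales

*Proof of Theorem 3.4.* Let $P(i,\cdot)\ne\pi$. These two probability vectors are linearly independent, so there are numbers $\kappa_s$ with
$$\sum_s\pi(s)\kappa_s=0,\qquad\pi(i)\sum_sP(i,s)\kappa_s=2.$$
Take
$$f_s(x,y):=\tfrac12(x^2+y^2)+y+\rho_s(x)+\kappa_s\min(x^+,y^-).$$
Then $F(x,y)=\frac12(x^2+y^2)+y+x^+-\pi(i)x$. This is strongly convex, with minimizer $(0,-1)$.

Consider the auxiliary recursion in which $X_n$ follows (11) and
$$Y_{n+1}=(1-b(n))Y_n+b(n)\big(-1+\kappa_{S_{n+1}}1\{X_n>0>Y_n\}\big).$$
It agrees with (3) as long as
$$X_n\notin(0,Y_n^-].\tag{12}$$
We show that, with probability $1-o(1)$, it satisfies (12) for all $n$ and converges to $(0,0)$.

Choose $\gamma<\min(\alpha,\beta-\alpha)$, and put $\theta:=(1-\pi(i))/4$. Let $E$ be the event that, in every window,

- the average of $\iota_k$ is at most $\pi(i)+\theta$, and
- the average of $\iota_k\kappa_{S_{k+1}}$ is at least $\frac32$.

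The stationary means of these two quantities are $\pi(i)$ and $2$. By the Poisson equation, each centred sum is a martingale with bounded increments plus a bounded term. Azuma's inequality gives $\mathbb P(E^c)\le C\sum_ne^{-l_n/C}=o(1)$. We work on $E$.

While $Y_n>0$, (12) holds and $Y_{n+1}+1=(1-b(n))(Y_n+1)$. So $Y$ first becomes negative at a finite index $n_1$, and $\sum_{k<n_1}b(k)\ge\frac12\log(1+Y_0)$. By (5), $t(n_1)$ is at least a constant multiple of $n_0^{\beta-\alpha}$. This is much larger than $t(\nu)$. Lemma 5.2 therefore gives, for all $n\ge n_1$,
$$1\{X_n>0\}=\iota_n,\qquad X_n\ge2\theta\,a(n-1)\ \text{ whenever }X_n>0.\tag{13}$$

Suppose a negative excursion of $Y$ starts at $n\ge n_1$. Then $Y_n\ge-b(n-1)$, and during the excursion
$$Y_{k+1}-Y_k\ge b(k)\big(\iota_k\kappa_{S_{k+1}}-1\big).$$
Over the window starting at $n$, the right sides sum to at least $l_nb(n)(\frac12-o(1))$, which exceeds $b(n-1)$. So the excursion lasts at most $l_n$ steps. It follows that $Y_k^-\le Cl_kb(k)=o(1)\,a(k-1)$ for all $k$. With (13), this proves (12).

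Each later positive excursion starts at height $O(b(n))$ and decreases. Hence $Y_n\to0$. Also $X_n\to0$ by Lemma 5.2. ∎

**Remark.**

1. Change the signs of the terms $\frac12y^2$, $y$ and $\kappa_s\min(x^+,y^-)$, and let $y$ ascend. The iterates on $E$ are unchanged. So two timescale descent–ascent can miss the saddle point of a strongly convex–strongly concave average.
2. If $b(n)=\eta a(n)$ with a constant $\eta>0$, rescaling $y$ turns (3) into (1). For positive $P$, Theorem 3.2 then applies however small $\eta$ is. The failure in Theorem 3.4 is caused by the vanishing of the ratio.

We now prove the positive statement for independent samples, together with a remedy for dependent ones.

**Proposition 5.3** [critical limits]. *Consider (3) under (A1), with step sizes (5) and an irreducible $P$. Assume one of the following.*

*(a) All rows of $P$ equal $\pi$, and (A4) holds.*

*(b) The gradients are evaluated at $Z_n+r(n)\zeta_{n+1}$, where $r(n)=(n+n_0)^{-\sigma}$ with $0<\sigma<\alpha$. The $\zeta_n$ are i.i.d., uniform on the unit ball, and independent of $Z_0$ and the chain.*

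*Then, almost surely, if $Z_n\to z$ then $0\in\partial F(z)$.*

*Proof.* Let $G_{n+1}$ be the full gradient used at step $n$. In case (a), put $h_n(s):=\nabla f_s(Z_n)$. In case (b), let $h_n(s)$ be the mean of $\nabla f_s$ over the ball of radius $r(n)$ about $Z_n$. Put $\bar h_n:=\sum_s\pi(s)h_n(s)$.

Suppose $Z_n\to z$. Then $\mathrm{dist}(\bar h_n,\partial F(z))\to0$. The series $\sum b(n)G_{n+1}$ converges: its $y$-part telescopes, and its $x$-part converges by Abel's test, since $b(n)/a(n)$ decreases. As $\sum b(n)=\infty$ and $\partial F(z)$ is closed and convex, it suffices to show that, almost surely on bounded paths,
$$\frac{\sum_{n<N}b(n)(G_{n+1}-\bar h_n)}{\sum_{n<N}b(n)}\to0\qquad(N\to\infty).\tag{14}$$

In case (a) the numerator is a local martingale. It converges on bounded paths because $\sum b(n)^2<\infty$.

In case (b), $\sum b(n)(G_{n+1}-h_n(S_{n+1}))$ converges for the same reason. For each $s$, the Poisson equation gives
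$$1\{S_{n+1}=s\}-\pi(s)=D_{n+1}+g(S_n)-g(S_{n+1}),$$
with bounded martingale differences $D_n$ and a bounded function $g$. Multiply by $b(n)h_n(s)$ and sum. The martingale part converges. By summation by parts, the rest is bounded by a constant multiple of $1+\sum_{n<N}b(n)\|h_{n+1}(s)-h_n(s)\|$. Comparing the uniform laws on two successive balls gives
$$\|h_{n+1}(s)-h_n(s)\|=O\big(a(n)/r(n)+1/n\big)\to0.$$
This proves (14). ∎

## 6 Application: Sampling without replacement

Let $\mathcal S=\{1,\dots,m\}$ with $m\ge2$, and let $F=\frac1m\sum_sf_s$. A sequence of samples is *without replacement* if each epoch $S_{km+1},\dots,S_{(k+1)m}$ is a permutation of $\mathcal S$. This includes random reshuffling and cyclic order.

**Theorem 6.1** [without replacement]. *For each $m\ge2$ there are piecewise quadratic losses on $\mathbb R^3$ and a nonempty open set $\mathcal O$, both independent of the step sizes, with the following property. Let $a(n)$ be as in (5), with $n_0$ large. For almost every $Z_0\in\mathcal O$ and every sequence of samples without replacement, the iterates of (1) converge to the origin, which is not critical for $F$.*

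*Proof.* The construction uses the fact that no sample occurs three times in a row. Fix $i\in\mathcal S$, and put $\kappa:=1/80$ and $\epsilon:=\kappa/(2m^2)$. For $z=(x,w,y)$, define
$$\begin{aligned}f_s(z):={}&\tfrac12\|z\|^2+\rho_s(x)+\tfrac14\big(w^++1\{s=i\}\min(x^+,w^-)\big)+\epsilon y\\&+\kappa\big(\tfrac1m-1\{s=i\}\big)\big(\min(x^+,y^-)+m\min(w^+,y^-)\big).\end{aligned}$$
The second line has average zero over $s$. So $\partial_yF=y+\epsilon$ everywhere, and the origin is not critical. Let
$$\mathcal O:=\{|x|<1,\ \ m+7<\log(1+4w)<m+8,\ \ m+14<\log(1+y/\epsilon)<m+15\}.$$

Put $\iota_n=1\{S_n=i\}$ and $\iota_n'=\iota_{n-1}\iota_n$. Then $\iota_n'\iota_{n+1}=0$. Any $l$ consecutive samples contain between $l/m-2$ and $l/m+2$ occurrences of $i$.

Consider the auxiliary recursion in which $X_n$ follows (11) and
$$\begin{aligned}W_{n+1}&=(1-a(n))W_n-\tfrac14a(n)\big(1\{W_n>0\}-\iota_{n+1}1\{X_n>0>W_n\}\big),\\Y_{n+1}&=(1-a(n))Y_n+a(n)\big(-\epsilon+\varphi_n1\{Y_n<0\}\big),\end{aligned}$$
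where $\varphi_n:=\kappa(\frac1m-\iota_{n+1})(1\{X_n>0\}+m1\{W_n>0\})$. It agrees with (1) as long as
$$X_n\notin(0,\max(W_n^-,Y_n^-)]\quad\text{and}\quad W_n\notin(0,Y_n^-].\tag{15}$$
We analyze its coordinates in turn. Times refer to $t(n)$.

*The first coordinate.* Before the index $\nu$ of Lemma 5.2, each epoch contains a step that reduces $|X_n|$ by at least $a(n)$. Hence $t(\nu)\le m+o(1)$. Apply Lemma 5.2 with $\varrho=\frac1m+o(1)$. From time $m+6$ on,
$$1\{X_n>0\}=\iota_n,\qquad X_n\ge\tfrac14a(n-1)\ \text{ whenever }X_n>0.\tag{16}$$

*The second coordinate.* It first becomes negative at an index $\nu'$ with $t(\nu')=\log(1+4W_0)+o(1)$. By then (16) is in force. The sequence $4W_n$ satisfies (11) with input $\iota_{n+1}1\{X_n>0>W_n\}$, and $\nu'$ is its index in Lemma 5.2.

For $n\ge\nu'$ this input equals $\iota_{n+1}'$. That is clear if $W_n<0$. If $W_n>0$, Lemma 5.2(ii) shows that the previous input was $1$. Then $\iota_n'=1$, so $\iota_{n+1}=0$ and both quantities vanish.

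By Lemma 5.2, $W_n^-<\frac14a(n-1)$ for all $n$. Since $\iota'\le\iota$, the same lemma gives, from time $m+13.5$ on,
$$1\{W_n>0\}=\iota_n',\qquad W_n\ge\tfrac1{16}a(n-1)\ \text{ whenever }W_n>0.\tag{17}$$

*The third coordinate.* It first becomes negative at time $\log(1+Y_0/\epsilon)+o(1)$, when (16) and (17) are in force. From then on,
$$\varphi_n=\frac\kappa m\,\iota_n+\kappa(\iota_n'-\iota_{n+1}').$$
The sum of $\varphi_n-\epsilon$ over any $l$ consecutive steps is therefore at least $\epsilon l-4m\epsilon-\kappa\ge\epsilon l-2\kappa$.

A negative excursion starting at $n_1$ has $Y_{n_1}\ge-\epsilon a(n_1-1)$. Summation by parts shows that, during this excursion,
$$Y_n\ge-3\kappa\,a(n_1-1)+\epsilon\big(t(n)-t(n_1)\big).$$
So the excursion lasts at most $12m^2$ steps, and $Y_n^-\le4\kappa\,a(n-1)=\frac1{20}a(n-1)$.

These bounds on $W_n^-$ and $Y_n^-$, together with (16) and (17), give (15) for all $n$. The auxiliary recursion is thus (1). Later positive excursions of $Y$ start at height $O(a(n))$ and decrease, so $Y_n\to0$. Finally, $X_n\to0$ and $W_n\to0$ by Lemma 5.2. ∎

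For these losses the iterates are bounded under any sampling, since $f_s-\frac12\|z\|^2$ is Lipschitz. So with independent uniform samples and the same step sizes, all limit points are almost surely critical, for almost every initial point. The two sampling rules therefore have different convergence guarantees for nonsmooth losses.

## 7 Conclusions and directions for future work

For definable losses sampled by a finite chain, the averaged set-valued mean field of [2] can be replaced by the Clarke subdifferential of the average loss when every transition is possible. Corollary 3.5 shows that this condition is exact for one timescale. It also shows that polynomially separated timescales exclude artificial limits for all losses only under independent sampling.

The following questions are not settled here.

1. For a positive chain, a constant ratio $a(n)/b(n)$ excludes artificial limits, while a polynomially growing ratio does not. We have not determined what happens for slower growth.
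2. Proposition 5.3 concerns convergent sequences only. It does not describe the limit sets of (3) in general.
3. Theorem 3.2 is restricted to bounded paths, finitely many states and recursions without additive noise. General state spaces would need a replacement for the escape argument in Step 5 of Proposition 4.4.
4. The counterexamples are constructed for the purpose. It would be useful to know which network architectures and data sets admit such limits under random reshuffling.
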